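# Sample Optimality of Accelerated Stochastic Approximation in High Dimension When Only the Mean Is Convex

Claude

*Autonomous unpublished manuscript*

**Abstract** Lan's accelerated stochastic approximation (AC-SA) method evaluates each of $N$ samples once and solves stochastic composite problems at the rate $L/N^2+(\mathcal M+\sigma)/\sqrt N$. The classical lower bounds behind the $L$ and $\mathcal M$ terms count oracle calls, so they leave open whether reusing samples can reduce these terms. We answer this question on the Euclidean ball under the assumptions of AC-SA: convexity and the constants $L,\mathcal M$ apply only to the mean objective, and the gradient variance is at most $\sigma^2$ at each point. For every $\sigma>0$, no method making $Q$ adaptive evaluations of $N$ sample functions improves the worst-case rate by more than a constant factor, once the dimension exceeds $\ln(2Q)$ times a polynomial in $N$ and $(L+\mathcal M)/\sigma$. In exponentially large dimension, the same holds for estimators that see the sample functions in full. For objectives with bounded subgradients we also give an inefficient estimator, which shows that the restrictions on $Q$ and on the dimension cannot both be dropped. Consequently, in polynomial dimension there is an exponential gap between the sample sizes needed with and without a subexponential limit on the number of evaluations.

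**Keywords:** stochastic approximation, sample average approximation, sample complexity, lower bound, Gaussian field

**AMS subject classification:** 62L20, 90C15, 90C25, 68Q25

## 1 Introduction

We study the stochastic composite optimization (SCO) problem of Lan [9],

$$\Psi^*:=\min_{x\in X}\{\Psi(x):=f(x)+h(x)\}. \tag{1}$$

Here $X$ is the unit Euclidean ball of $\mathbb R^n$, $f$ is convex with $L$-Lipschitz gradient, and $h$ is convex and $\mathcal M$-Lipschitz. Information comes from i.i.d. samples $\xi_1,\dots,\xi_N$ through a Borel map $G$ with the following property.

**A1:** For every $x\in X$,

$$\mathbb E[G(x,\xi)]=g(x)\in\partial\Psi(x),\qquad \mathbb E\|G(x,\xi)-g(x)\|^2\le\sigma^2. \tag{2}$$

By Corollary 1 of [9], the AC-SA algorithm evaluates each $G(\cdot,\xi_i)$ once and returns $\hat x$ with

$$\mathbb E[\Psi(\hat x)-\Psi^*]\le\frac{4L}{N(N+2)}+\frac{4\sqrt{4\mathcal M^2+\sigma^2}}{\sqrt N}. \tag{3}$$

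In high dimension this is optimal when $N$ counts oracle calls [13]. However, the matching bounds for the $L$ and $\mathcal M$ terms come from noiseless problems, in which one sample carries all the information. They say nothing about a method that stores its samples and returns to them. Sample average approximation (SAA), multi-pass gradient methods and variance reduction all do this. Earlier work on such methods falls into three cases.

*Case I: convex sample functions.* Suppose that $G(\cdot,\xi)$ is a subgradient of a convex function $F(\cdot,\xi)$. Regularized SAA then has dimension-free guarantees [15]. Liu and Tong [10] obtain the sample size $\mathcal O(L/\epsilon+(\mathcal M^2+\sigma^2)/\epsilon^2)$ for accuracy $\epsilon$ in (1). For the task of making the gradient small, Foster et al. [4] show that reuse makes the dependence on $L$ logarithmic. They ask whether convexity of the samples can be removed from that analysis.

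*Case II: small dimension.* Uniform convergence gives SAA bounds that are linear in $n$, under additional assumptions on the samples [16]. Under A1 alone, cutting plane methods need $\tilde{\mathcal O}(n+n\sigma^2/\epsilon^2)$ samples [11].

*Case III: convex mean in high dimension.* This is the setting of (3). Kale, Sekhari and Sridharan [8] show that regularized SAA can fail here for every regularizer, and that several passes can outperform one pass on particular instances. These results concern specific algorithms. The only lower bound we know for arbitrary methods with reuse is the classical $\sigma/\sqrt N$.

The gap between $\sigma/\sqrt N$ and (3) is unbounded as $\sigma\downarrow0$. It bears on how (3) should be read. The $L$ and $\mathcal M$ terms are commonly called optimization error, which suggests that more computation on the same data would remove them. We show that under A1 they are also a requirement on the amount of data.

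Our contribution has three parts. Firstly, Theorem 1 shows that for every $\sigma>0$, bound (3) is optimal among methods that make $Q$ adaptive evaluations of $N$ samples. The required dimension is polynomial in $N$ and $(L+\mathcal M)/\sigma$, and logarithmic in $Q$. Secondly, Theorem 2 removes the limit on $Q$ in exponentially large dimension. Thus (3) is the dimension-free minimax statistical rate of SCO. This answers negatively the analogue, for the optimality gap on a ball, of the question in [4]. Thirdly, we delimit these lower bounds by an inefficient estimator for objectives with bounded subgradients, and deduce an exponential gap in sample size that needs no hardness assumption. The sample functions in our lower bounds are continuously differentiable. They need not be convex, and they do not obey the constants $L$ and $\mathcal M$ of their mean.

Several ingredients come from earlier work. The hard objectives are built on the chain of Nemirovski and Yudin [13], smoothed in the spirit of [5] and used as a robust zero-chain [3]. Marking an answer so that its source can be traced is the idea of fingerprinting codes [2], which underlie the lower bounds for adaptive data analysis in [6,17]. Our situation differs from that of [6,17] in two respects:

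- (i) The optimizer chooses the queries, and the oracle is a fixed function with no memory.
- (ii) The optimizer may make far more than $n$ queries, so it can try to average the marks away or to learn the detector by probing it.

The main new tool is a Gaussian field, indexed by sets of sample labels, that satisfies a maximum principle relative to every possible data set (Lemma 4). It defeats both attacks in (ii). The proof of Theorem 2 instead places one-time pads along a tree, as in secret sharing [1].

Section 2 states the lower bounds. Section 3 presents the estimator and compares it with them. Section 4 proves the three theorems, and Section 5 lists limitations and open questions.

### 1.1 Notation and terminology

- Unless a subscript says otherwise, $\|\cdot\|$ is Euclidean. We write $[m]=\{1,\dots,m\}$, and $\mathrm{KL}$ denotes relative entropy.
- The *error* of an output $\hat x$ is $\mathbb E[\Psi(\hat x)-\Psi^*]$.
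- Auxiliary symbols in Subsections 4.2–4.4 are local to their subsection.

## 2 Lower bounds for methods that reuse samples

### 2.1 Preliminaries: methods and estimators

An *instance* consists of a problem (1) and a random function $F(\cdot,\xi):\mathbb R^n\to\mathbb R$. We require that $\xi$ take finitely many values, that each $F(\cdot,\xi)$ be continuously differentiable, that $\mathbb EF(\cdot,\xi)=\Psi$, and that $G=\nabla F$ satisfy A1. This class is narrower than the one in [9], so lower bounds for it apply there too.

We consider two kinds of access. Both allow randomization, unlimited computation, and knowledge of $L,\mathcal M,\sigma$.

- A *$Q$-call method* adaptively chooses $Q$ pairs $(x,i)\in X\times[N]$. For each it receives $F(x,\xi_i)$ and $\nabla F(x,\xi_i)$. It then outputs $\hat x\in X$.
- An *estimator* receives the entire functions $F(\cdot,\xi_1),\dots,F(\cdot,\xi_N)$ and outputs $\hat x\in X$.

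We also use the light-tail condition of [9].

**A2:** For every $x\in X$, $\ \mathbb E\exp\{\|G(x,\xi)-g(x)\|^2/\sigma^2\}\le\exp\{1\}$.

### 2.2 The lower bounds and their consequences

Let $L,\mathcal M\ge0$ with $L+\mathcal M>0$, let $\sigma>0$, and let $N,Q\ge1$. Put

$$\eta:=\min\Big\{1,\frac{\sigma}{L+\mathcal M}\Big\},\qquad \mathcal R_N:=\max\Big\{\frac{L}{288(N+1)^2},\ \frac{\mathcal M}{16\sqrt{N+1}},\ \frac{\sigma}{10\sqrt N}\Big\}. \tag{4}$$

The next two theorems hold with an absolute constant $C$. They are proved in Subsections 4.1–4.3.

**Theorem 1** *If $n\ge(2N/\eta)^C\ln(2Q)$, then every $Q$-call method using $N$ samples has error at least $\mathcal R_N$ on some instance.*

**Theorem 2** *Consider any estimator using $N$ samples.*

*a) If $n\ge(2N/\eta)^{CN}$, its error is at least $\mathcal R_N$ on some instance.*

*b) If $n\ge\exp\{(2N/\eta)^C\}$, its error is at least $\mathcal R_N$ on some instance that also satisfies A2.*

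The hard objective has $h=0$, has $f=0$, or is linear, according as the first, second or third term of $\mathcal R_N$ is largest.

**Corollary 1** *Under the dimension condition of Theorem 1 (resp., Theorem 2), the minimax error of $Q$-call methods with $Q\ge N$ (resp., of all estimators) is, up to absolute constants,*

$$\frac L{N^2}+\frac{\mathcal M+\sigma}{\sqrt N},$$

*and AC-SA attains it.*

*Proof.* AC-SA is an $N$-call method, and the right side of (3) is at most a constant multiple of $\mathcal R_N$. ∎

*Remark 1* The noise level affects the $L$ and $\mathcal M$ terms only through the required dimension. When $\sigma=0$, one sample function determines $\Psi$ on $X$ up to a constant, and the minimax error of estimators is zero. The dimension-free minimax error is therefore discontinuous at $\sigma=0$.

*Remark 2* Theorem 1 covers SAA, with any regularizer, solved by any black-box solver within the budget $Q$. Its proof applies unchanged to every oracle whose answer is determined by $F(\cdot,\xi_i)$ on an arbitrarily small neighborhood of the query.

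## 3 Unrestricted reuse in moderate dimension

We now show that the restrictions in Theorems 1 and 2 cannot both be removed.

### 3.1 The estimator and its convergence properties

In this subsection $X$ may be any convex compact set of diameter $D>0$. We assume that $\Psi$ is convex, that A1 holds with $\sigma>0$, and that $\|g(x)\|\le\Gamma$ on $X$ for a known $\Gamma$. Put $V=\Gamma D$. Given $\epsilon\in(0,V]$ and an integer $K\ge1$, set

$$\Theta=8n\frac{V^2}{\epsilon^2}\ln\frac{8V}\epsilon,\quad \lambda_r=\frac{V^2}{\epsilon}\Theta^{r/K-1},\quad \tau_r=\Big\lceil\frac{4KV^2}{\lambda_{r-1}\epsilon}\Big\rceil,\quad b=\Big\lceil\frac{16K^2\Theta^{1/K}\sigma^2D^2}{\epsilon^2}\Big\rceil. \tag{5}$$

**The annealing estimator:**

0) Let $\mu_0$ be uniform on $X$, within its affine hull. Set $r=1$.

1) Let $\bar G_r$ be the average of $G(\cdot,\xi_i)$ over $b$ fresh samples.

2) Let $\zeta_t$ be independent standard Gaussian vectors and $y_0=0$. For $t=1,\dots,\tau_r$, let $x_t$ be the mean of the probability measure proportional to $\exp\{-\langle y_{t-1},x\rangle/(\lambda_{r-1}\tau_r)\}\mu_{r-1}(dx)$, and put

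$$y_t=y_{t-1}+\bar G_r(x_t)+\Gamma\zeta_t. \tag{6}$$

Let $\mu_r$ be the law of $\tau_r^{-1}\sum_tx_t$, with the samples held fixed.

3) If $r<K$, increase $r$ and return to step 1. Otherwise output the mean of $\mu_K$.

**end**

Step 2 computes a whole distribution, so this is not an efficient algorithm. Its analysis compares noisy gradient trajectories in relative entropy, a device also used in [12]. Passing a distribution from one batch to the next as a prior appears in [18].

**Theorem 3** *Under the assumptions of this subsection, the annealing estimator uses $Kb$ samples and has error at most $\epsilon$. For $K=\lceil\ln\Theta\rceil$, the number of samples is at most $K+44K^3\sigma^2D^2/\epsilon^2$.*

### 3.2 Application: samples versus oracle calls

**Corollary 2** *Consider instances on the unit ball with $f=0$ and $\mathcal M=1$.*

*a) Let $\sigma=\epsilon\le1/32$ and $n=\lceil\epsilon^{-6C}\rceil$. An estimator attains error $\epsilon$ with $\mathcal O(\ln^3(1/\epsilon))$ samples. Any method that guarantees error $\epsilon$ with at most $\frac12\exp\{\sqrt n\}$ calls needs at least $1/(256\epsilon^2)-1$ samples.*

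*b) Let $N\ge2$ and $0<\sigma\le1/(64N^4)$. The minimax error of estimators is at most $1/N$ if $n\le\sigma^{-N/2}$, and at least $1/(16\sqrt{N+1})$ if $n\ge\sigma^{-2CN}$.*

*Proof.* Theorem 3 applies with $\Gamma=1$ and $D=2$. In a) we have $\ln\Theta=\mathcal O(\ln(1/\epsilon))$, which gives the upper bound. If $N+1<1/(256\epsilon^2)$, then $2N/\eta\le\epsilon^{-3}$. Theorem 1 then applies and gives an error larger than $\epsilon$.

In b) take $\epsilon=1/N$ and $K=N$. For $n\le\sigma^{-N/2}$ we have $\Theta=32nN^2\ln(16N)\le\sigma^{-N}$, so $b=1$. The lower bound follows from Theorem 2, since $2N/\eta\le\sigma^{-2}$. ∎

Part b) shows that, for small noise, the dimension in Theorem 2a) is optimal up to the constant in the exponent.

## 4 Complexity analysis

### 4.1 Common ingredients of the lower bounds

Put $T=N+1$ and $\gamma=1/(24T^{3/2})$. For $z\in\mathbb R^T$ define

$$\varphi(z):=\max\Big\{-\sum_{l=1}^T\pi_l(z_l+3\gamma l)-\frac\gamma2\|\pi\|^2:\ \pi\ge0,\ \sum_l\pi_l=1\Big\},$$

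and let $\pi(z)$ be the maximizer. Since the maximand is $\gamma$-strongly concave, $\varphi$ is convex and differentiable, and $\nabla\varphi=-\pi$ is $(1/\gamma)$-Lipschitz. Also $|\varphi(z)-\varphi(z')|\le\|z-z'\|_\infty$. Call an index $l\ge2$ *idle* for $z$ if $|z_{l-1}|\le\gamma$ and $|z_l|\le\gamma$.

**Lemma 1** *If $l$ is idle for $z$, then $\pi_l(z)=0$. If $z$ and $z'$ differ only at indices idle for both, then $\varphi(z)=\varphi(z')$ and $\pi(z)=\pi(z')$. Moreover, for all $z$ and $t$,*

$$\varphi(z)-\varphi(t,\dots,t)\ge t-z_T-\frac1{8\sqrt T}. \tag{7}$$

*Proof.* If $\pi_l(z)>0$, moving mass from $l$ to $l-1$ cannot increase the maximand. Hence $z_{l-1}-z_l\ge3\gamma+\gamma(\pi_l-\pi_{l-1})>2\gamma$, and $l$ is not idle. For the second claim, both maximizers lie on a face of the simplex on which the two maximands coincide. Finally, $\varphi(z)\ge-z_T-3\gamma T-\gamma/2$ and $\varphi(t,\dots,t)\le-t-3\gamma$. ∎

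Our constructions first produce slightly biased samples. The next lemma removes the bias through an event that a data set of size $N$ rarely contains.

**Lemma 2** *Let $\Psi$ and $F^\circ(\cdot,\omega)$ be continuously differentiable, with $\omega$ taking finitely many values. Suppose that $\mathbb E\|\nabla F^\circ-\nabla\Psi\|^2\le\epsilon_1^2$ on $X$. Let $\beta$ be an independent Bernoulli variable with mean $1/(4N)$, and put*

$$F(x,(\omega,\beta)):=F^\circ(x,\omega)+4N\beta\,[\Psi(x)-\mathbb EF^\circ(x,\omega)].$$

*Then $\mathbb EF=\Psi$, and $\|\nabla F-\nabla\Psi\|\le\|\nabla F^\circ-\nabla\Psi\|+4N\epsilon_1$ on $X$. With probability at least $3/4$, all $N$ samples have $\beta=0$.*

*Proof.* The identity follows from $\mathbb E[4N\beta]=1$. Jensen's inequality gives $\|\nabla\Psi-\mathbb E\nabla F^\circ\|\le\epsilon_1$, and the last claim is a union bound. ∎

Call an instance *normalized* if $\Psi$ is convex and $2$-Lipschitz, $\nabla\Psi$ is $36T^{3/2}$-Lipschitz, and A1 holds with $\eta$ in place of $\sigma$.

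**Lemma 3** *To prove Theorem 1 or 2, it suffices to show that every method or estimator in question has error at least $1/(8\sqrt T)$ on some normalized instance. For Theorem 2b), that instance must satisfy A2 with parameter $\eta$.*

*Proof.* Multiply the normalized instances by $A=L/(36T^{3/2})$ and regard the objective as $f$, or by $A=\mathcal M/2$ and regard it as $h$. In both cases $A\eta\le\sigma$. This gives the first two terms of $\mathcal R_N$.

For the third term, take $F(x,\xi)=\sigma\xi x_1/2$, where $\xi=\pm1$ has mean $t$ or $-t$, and $t=1/(2\sqrt N)$. The noise is bounded by $\sigma$. At every point, the optimality gaps of the two problems sum to $\sigma t$. The relative entropy between the two laws of the data is $Nt\ln\frac{1+t}{1-t}\le2/3$. By Pinsker's inequality, their total variation distance is below $0.6$. One of the two errors is therefore at least $0.2\sigma t=\sigma/(10\sqrt N)$. ∎

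### 4.2 Analysis for methods with finitely many calls

The objective will depend on $T$ hidden directions, which have to be discovered in order. Each sample has a label. The $l$-th direction is released only with a small perturbation that records $l$ distinct labels. A sample reads these labels from the query, and releases the next direction only if it can add its own label as a new one.

**The hidden vectors.** Set

$$\alpha=\frac{\eta\gamma}8,\qquad\varrho=\frac{\alpha^2}{T^3},\qquad\Delta=\frac{\varrho\gamma}4,\qquad p=\lceil\ln(3\Lambda^T)\rceil,\qquad H=\frac{18Tp}\Delta,$$

where $\Lambda$ is the least integer with $\Lambda\ge T$ and $6H\sqrt{T/\Lambda}\le\alpha$. Since $H$ depends only logarithmically on $\Lambda$, both $\Lambda$ and $1/\Delta$ are at most $(2N/\eta)^{\mathcal O(1)}$.

A *tag* of level $l\in[T]$ is a pair $e=(B,j)$ with $B\subset[\Lambda]$, $|B|=l-1$ and $j\in[\Lambda]\setminus B$. Its *owner* is $j$ and its *support* is $B\cup\{j\}$. Each level has at most $\Lambda^T$ tags.

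Let $v_1,\dots,v_T$ be independent $\mathcal N(0,I_n/n)$ vectors. Independently for each level and each owner, draw centered jointly Gaussian vectors $u_e$ with

$$\mathbb E\big[u_{(B,j)}u_{(B',j)}^\top\big]=\frac{I_n/n}{1+|B'\setminus B|}. \tag{8}$$

This is a valid covariance. Indeed, $|B'\setminus B|=\|\mathbf 1_B-\mathbf 1_{B'}\|^2/2$ and $1/(1+d)=\int_0^1s^d\,ds$, so the kernel is a mixture of Gaussian kernels. For a tag $e$ of level $l$, put $a_e=v_l+\alpha u_e$. The objective is

$$\Psi(x):=\varphi(\langle v_1,x\rangle,\dots,\langle v_T,x\rangle).$$

The following maximum principle is the key step. It says that the best prediction of an unavailable vector is a strictly shrunken average of available ones.

**Lemma 4** *Fix $P\subset[\Lambda]$ with $|P|=N$. Call a tag inside if its support lies in $P$, and outside otherwise. Let $\mathcal D$ be the $\sigma$-field generated by the vectors $a_e$ of the inside tags. For every outside tag $e$, $\mathbb E[a_e|\mathcal D]$ is a nonnegative combination of inside vectors of the same level, with total weight at most $1-\varrho$.*

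*Proof.* Distinct levels are independent, and the $n$ coordinates are i.i.d. We may therefore consider one level $l$ and one coordinate, scaled so that $v=v_l$ has variance one. Level $T$ has no inside tags, and the conditional expectation there is zero. Let $l\le N$.

Let $\bar a$ be the average of the inside $a_e$ of level $l$. Permutations of $P$ act transitively on these tags and preserve (8). Hence $\operatorname{Cov}(\bar a,a_e)=1+\alpha^2\bar k$ for all of them, with the same $\bar k$. A fraction $1/N$ of the tags share the owner of $e$, and the kernel is at least $1/l$ on those, so $\bar k\ge1/N^2$. Since $\operatorname{Cov}(v,a_e)=1$, we obtain

$$\mathbb E[v|\mathcal D]=\frac{\bar a}{1+\alpha^2\bar k},\qquad\frac1{1+\alpha^2\bar k}\le1-\frac{\alpha^2}{T^2}. \tag{9}$$

If the owner of $e$ is not in $P$, then $u_e$ is independent of $\mathcal D$, and (9) proves the claim.

Now let $e=(B,j)$ with $j\in P$, and pick $\lambda\in B\setminus P$. Put $S=B\setminus\{\lambda\}$, $R=P\setminus(S\cup\{j\})$ and $r=|R|$. For $i\in R$ let $e_i=(S\cup\{i\},j)$. Take any inside tag $e'=(B',j)$ of level $l$, and let $d=|B'\setminus S|$. Then $d\ge1$ and $B'\setminus S\subset R$, so

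$$\sum_{i\in R}\operatorname{Cov}(u_{e_i},u_{e'})=d\cdot\frac1d+\frac{r-d}{1+d}=\frac{r+1}{1+d}=(r+1)\operatorname{Cov}(u_e,u_{e'}).$$

Thus $u_e-(r+1)^{-1}\sum_iu_{e_i}$ is uncorrelated with all inside vectors, and hence independent of $\mathcal D$. It follows that

$$\mathbb E[a_e|\mathcal D]=\frac1{r+1}\Big(\mathbb E[v|\mathcal D]+\sum_{i\in R}\mathbb E[a_{e_i}|\mathcal D]\Big).$$

Each $e_i$ has fewer labels outside $P$ than $e$. By induction, $\mathbb E[a_{e_i}|\mathcal D]$ is a nonnegative combination of total weight at most one. By (9), the total weight for $e$ is at most $1-\alpha^2/((r+1)T^2)\le1-\varrho$. ∎

To read a tag from a query, we use a differentiable version of the arg max. It is the Tsallis mapping known as entmax [14].

**Lemma 5** *For $y\in\mathbb R^m$ with $\ln m\le p$, let $w_o(y)=((y_o-\tau)/\Delta)_+^p$, where $\tau$ is determined by $\sum_ow_o=1$. Then $w$ is continuously differentiable, and:*

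*a) $w_o=0$ if $y_o\le\max y-\Delta$, and deleting such options leaves the other weights unchanged;*

*b) $\nabla w_o=0$ wherever $w_o=0$, and $\sum_o\|\nabla w_o\|_1\le6p/\Delta$.*

*Proof.* Since $p\ge2$, the implicit function theorem shows that $\tau$ is continuously differentiable and that $\nabla\tau$ is a probability vector. As all weights are at most one, $\tau\ge\max y-\Delta$, which gives a). Differentiation gives $\|\nabla w_o\|_1\le(2p/\Delta)w_o^{1-1/p}$. By Hölder's inequality, $\sum_ow_o^{1-1/p}\le m^{1/p}\le3$. ∎

**The sample functions.** At each level, the options are a *null* option with score $\gamma/2$, and the signed tags $(e,\pm)$ of that level with scores $\pm\langle a_e,x\rangle$. Apply Lemma 5 at each level. Let $W_x(o)$ be the product of the resulting weights, for $o=(o_1,\dots,o_T)$.

Let $k=k(o)$ be the highest level at which $o$ is not null, and let $I(o)$ be the support of the tag chosen there. If all levels are null, put $k=0$ and $I(o)=\emptyset$. Thus $|I(o)|=k$.

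For $j\in I(o)$, put $\varphi_{o,j}=0$. For $j\notin I(o)$ and $l\le\min\{k+1,T\}$, let $e_l$ be the tag with owner $j$ whose set $B$ consists of the $l-1$ smallest labels of $I(o)$. Put $\varphi_{o,j}(x)=\varphi(\hat z)$, where $\hat z_l=\langle a_{e_l},x\rangle$ for these $l$ and $\hat z_l=0$ for the others. Finally, for $j$ uniform on $[\Lambda]$, define

$$F^\circ(x,j):=\sum_oW_x(o)\,\varphi_{o,j}(x). \tag{10}$$

Let $\mathcal G$ be the event that all of the following are at most $1/(2\Lambda)$:

- the numbers $|\|v_l\|^2-1|$ and $|\|u_e\|^2-1|$;
- the numbers $|\langle v_l,v_{l'}\rangle|$ for $l\ne l'$;
- the numbers $|\langle u_e,u_{e'}\rangle|$ for tags with different owners.

By the $\chi^2$ tail bound and polarization, each condition fails with probability at most $4\exp\{-n/(32\Lambda^2)\}$. There are at most $(2T\Lambda^T)^2$ conditions. So $\operatorname{Prob}(\mathcal G)\ge7/8$ under the hypothesis of Theorem 1, if $C$ is large enough.

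On $\mathcal G$, Gershgorin's theorem places the spectrum of the Gram matrix of the $v_l$ in $[1/2,3/2]$. Hence $\Psi$ has the constants required of a normalized instance. The same spectral bound holds for any family of $u_e$ with distinct owners.

**Lemma 6** *On $\mathcal G$, $\ \mathbb E_j\|\nabla F^\circ(x,j)-\nabla\Psi(x)\|^2\le(3\alpha)^2$ for every $x\in X$.*

*Proof.* Fix $x$ and let $z_l=\langle v_l,x\rangle$. Let $\rho_j$ be the maximum of $|\langle u_e,x\rangle|$ over the tags owned by $j$. The spectral bound gives $\sum_j\rho_j^2\le3/2$. Since $\|a_e\|\le3$, Lemma 5 gives $\sum_o\|\nabla W_x(o)\|\le H$. It also shows that $\nabla W_x(o)=0$ whenever $W_x(o)=0$.

Consider $o$ with $W_x(o)>0$. At each level $l>k$ the null option has positive weight, so all scores are below $\gamma/2+\Delta$. Hence $|z_l|\le\gamma/2+\Delta+2\alpha\le\gamma$ for $l>k$. Let $z'$ be $z$ with its coordinates $l\ge k+2$ replaced by zero. By Lemma 1, $\varphi(z')=\varphi(z)$, and $\pi(z')=\pi(z)$ vanishes on those coordinates.

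If $j\notin I(o)$, then $\|\hat z-z'\|_\infty\le\alpha\rho_j$. Therefore, at $x$,

$$|\varphi_{o,j}-\Psi|\le\rho_j,\qquad\|\nabla\varphi_{o,j}-\nabla\Psi\|\le2\alpha+\frac{2\sqrt T\alpha\rho_j}\gamma\le2\alpha+H\rho_j.$$

If $j\in I(o)$, both left sides are at most $2$. Since $\sum_o\nabla W_x(o)=0$,

$$\nabla F^\circ-\nabla\Psi=\sum_oW_x(o)(\nabla\varphi_{o,j}-\nabla\Psi)+\sum_o(\varphi_{o,j}-\Psi)\nabla W_x(o).$$

The norm of this vector is at most $2\alpha+2H\rho_j+2m_j$, where

$$m_j:=\sum_{o:\,j\in I(o)}\big(W_x(o)+\|\nabla W_x(o)\|\big).$$

We have $m_j\le2H$ and $\sum_jm_j\le2HT$, so $\sum_jm_j^2\le4H^2T$. The root mean square over $j$ is thus at most $2\alpha+6H\sqrt{T/\Lambda}\le3\alpha$. ∎

**Proof of Theorem 1:** Correct $F^\circ$ as in Lemma 2. On $\mathcal G$ the resulting instance is normalized, because $(1+4N)3\alpha\le\eta$.

Condition on the labels of the $N$ samples and on the internal randomness of the method. Let $P$ be a set of $N$ labels that contains the sampled ones. For $j\in P$, define $\tilde F(\cdot,j)$ by (10), but with only the null option and the inside tags available. Every tag $e_l$ that occurs is then inside, so $\tilde F$ is $\mathcal D$-measurable.

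Run the method with $\tilde F$ answering its calls. Its $Q$ queries and its output are $\mathcal D$-measurable points of $X$. Each residual $a_e-\mathbb E[a_e|\mathcal D]$ is a centered Gaussian vector, independent of $\mathcal D$, with covariance at most $2I_n/n$. Let $\mathcal S$ be the event that

$$|\langle a_e-\mathbb E[a_e|\mathcal D],x\rangle|<\Delta \tag{11}$$

for all outside tags $e$ and all these $Q+1$ points $x$. For $C$ large enough,

$$\operatorname{Prob}(\mathcal S^c)\le2(Q+1)T\Lambda^T\exp\{-n\Delta^2/4\}\le1/8.$$

Suppose that (11) holds at $x$. Let $M_l\ge\gamma/2$ be the best score at level $l$ among the null and inside options. By Lemma 4, every outside score at that level is strictly less than

$$(1-\varrho)M_l+\Delta\le M_l-\Delta.$$

The outside scores remain below $M_l-\Delta$ near $x$. By Lemma 5a), $F^\circ(\cdot,j)=\tilde F(\cdot,j)$ near $x$ for all $j\in P$. Therefore, if $\mathcal S$ holds and all samples have $\beta=0$, induction on the calls shows that the true run coincides with the simulated run.

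Suppose that $\mathcal G$ holds as well. Tags of level $T$ have conditional mean zero, so (11) gives $|\langle v_T,\hat x\rangle|\le\Delta+2\alpha\le\gamma$. By the spectral bound, some $x\in X$ has $\langle v_l,x\rangle=1/(2\sqrt T)$ for every $l$. Now (7) gives $\Psi(\hat x)-\Psi^*\ge1/(4\sqrt T)$.

The three events hold together with probability at least $1/2$. Hence some realization of the Gaussian vectors in $\mathcal G$ gives error at least $1/(8\sqrt T)$, and Lemma 3 applies. ∎

### 4.3 Analysis for unrestricted estimators

An estimator can inspect the sample functions at every point, so the preceding argument does not apply. We use a second construction, in which a secret is hidden by an exact symmetry.

**The objective.** Set

$$\frac1q=\Big\lceil\frac{10^5T^3}{\eta^2}\Big\rceil,\qquad\delta=q^2,\qquad H=\frac{12000}{\gamma^2q^6}.$$

Take $b=\lceil\log_2(H/q)\rceil$ for part a) of Theorem 2, and $b=\lceil3H/\eta^2\rceil$ for part b). Put $k=bq^{-4}$, $\Lambda=k/q$, and $\mathbb A=\mathbb F_2^m$ with $m=Nb+\lceil\log_2(4T)\rceil$.

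Consider the tree whose nodes are the words $c$ over $[\Lambda]$ of length at most $N$. The children of $c$ are the words $c\lambda$. A leaf $w$ determines a path $c_1(w)=w,\dots,c_T(w)=\text{root}$. The path of a uniform leaf visits $c$ with probability $\mu(c)=\Lambda^{-|c|}$.

We work with real arrays $x(c,a)$, indexed by nodes $c$ and symbols $a\in\mathbb A$, under the Euclidean norm

$$\|x\|^2=\sum_c\mu(c)\sum_ax(c,a)^2.$$

The dimension is at most $8T^2(2^b\Lambda)^N$, which is within the respective bounds of Theorem 2. Any extra coordinates are ignored.

Assign a secret symbol $s(c)\in\mathbb A$ to every node, write $z_c=x(c,s(c))$, and define

$$\Psi(x):=\mathbb E_w\,\varphi(z_{c_1(w)},\dots,z_{c_T(w)}).$$

Since $\mathbb E_w\sum_lz_{c_l(w)}^2\le\|x\|^2$, this function is convex and $1$-Lipschitz, and its gradient is $(1/\gamma)$-Lipschitz.

**The sample functions.** Let $\omega=(I,\Pi)$, where $I$ is a uniform $k$-subset of $[\Lambda]$ and $\Pi:\mathbb A\to\mathbb F_2^b$ is an independent uniform linear map. A node is *free* if its word contains no letter of $I$. The *message* of $\omega$ consists of $\omega$ and the following data:

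- $\Pi s(c)$ for every node $c$;
- $s(w)$ for every free leaf $w$;
- $s(c)+s(c\lambda)$ for every free non-leaf $c$ and every $\lambda\in I$.

For a non-leaf $c$, define the seminorm

$$r_{c,a}(x):=\frac1\gamma\Big[x(c,a)^2+\frac1{\delta k}\sum_{\lambda\in I}x\big(c\lambda,\,a+s(c)+s(c\lambda)\big)^2\Big]^{1/2}.$$

It measures the evidence in $x$ that $s(c)=a$. Since $\Lambda/(\delta k)=q^{-3}$,

$$\sum_c\mu(c)\sum_ar_{c,a}(x)^2\le\kappa^2\|x\|^2,\qquad\kappa:=\frac3{2\gamma q^{3/2}}. \tag{12}$$

Fix a continuously differentiable $\chi:\mathbb R_+\to[0,1]$ with $\chi=0$ on $[0,1/2]$, $\chi=1$ on $[1,\infty)$ and $|\chi'|\le4$. Put $\hat z_c=z_c$ at leaves, and

$$\hat z_c:=\sum_{a:\ \Pi a=\Pi s(c)}\chi(r_{c,a}(x))\,x(c,a)$$

at the other nodes. The sample function is

$$F^\circ(x,\omega):=\mathbb E_w\big[\mathbf 1\{w\text{ free}\}\,\varphi(\hat z_{c_1(w)},\dots,\hat z_{c_T(w)})\big].$$

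It is continuously differentiable. It is also determined by the message, because all ancestors of a free leaf are free.

**Lemma 7** *For every $s$ and $x\in X$ there is a random variable $U(\omega)\in[0,1]$ with $\mathbb EU\le2^{-b}$ such that*

$$\|\nabla F^\circ(x,\omega)-\nabla\Psi(x)\|^2\le512Tq+HU.$$

*Proof.* We use three terms.

- A node $c$ is *heavy* if $|z_c|>\gamma$.
- A non-leaf $c$ is *closed* if $r_{c,s(c)}(x)<1$. A closed node is not heavy.
- An *impostor* at a non-leaf $c$ is a symbol $a\ne s(c)$ with $\Pi a=\Pi s(c)$ and $r_{c,a}(x)>1/2$.

Let $\nu(c)$ count the impostors at $c$, and let $Y=\sum_c\mu(c)\nu(c)$. The seminorms do not depend on $\Pi$, so (12) gives $Y\le4\kappa^2$ and $\mathbb EY\le4\kappa^22^{-b}$.

Let $t(c)$ be the fraction of children of $c$ that are heavy. Let $Y'$ be the total $\mu$-weight of the closed nodes with $t(c)>2\delta$. At a closed node, fewer than $\delta k$ of the children indexed by $I$ are heavy. Hoeffding's inequality for sampling without replacement [7] therefore gives $\mathbb EY'\le T\exp\{-2\delta^2k\}\le T2^{-b}$. Also $Y'\le T\le\kappa^2$. Hence $U:=(Y+Y')/(5\kappa^2)$ lies in $[0,1]$ and has mean at most $2^{-b}$. Moreover,

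$$\sum_{c\text{ closed}}\mu(c)t(c)\le2\delta T+Y',\qquad\sum_{c\text{ closed}}\mu(c)t(c)^2\le4\delta^2T+Y'. \tag{13}$$

Fix a direction $d$ with $\|d\|\le1$, and write $d_c=d(c,s(c))$. Let $\theta_c=\chi(r_{c,s(c)}(x))$, with $\theta_c=1$ at leaves. Where $r_{c,a}$ is positive, its derivative along $d$ is at most $r_{c,a}(d)$ in absolute value. Where $\chi'(r_{c,a}(x))\ne0$, we have $|x(c,a)|\le\gamma$. The derivative of $\hat z_c$ along $d$ is therefore $\theta_cd_c+e_c+e'_c$, with

$$|e_c|\le4\gamma\,r_{c,s(c)}(d)\,\mathbf 1\{c\text{ closed}\},\qquad|e'_c|\le5\gamma\sum_{a\text{ impostor at }c}r_{c,a}(d).$$

Here $e_c$ comes from differentiating $\theta_c$, and $e'_c$ collects the impostor terms. We bound the three corresponding parts of $\langle\nabla F^\circ-\nabla\Psi,d\rangle$.

*The terms $\theta_cd_c$, together with $\nabla\Psi$.* Call a path regular if it is free, has no impostors, and contains no closed node whose child on the path is heavy. On a regular path, $\hat z_c=\theta_cz_c$. Thus $\hat z$ and $z$ differ only at closed nodes, whose indices are idle for both. By Lemma 1, the contributions of this path to the two derivatives cancel.

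By (13), a path is irregular with probability at most $Tq+Y+2\delta T+Y'$. Such a path contributes at most $2(\sum_ld_{c_l}^2)^{1/2}$. By the Cauchy–Schwarz inequality, this part is at most

$$2\sqrt{3Tq+Y+Y'}.$$

*The terms $e_c$.* Let $\iota(c)=\mathbf 1\{\nu(c)>0\}$, and let $\iota'(c)$ be the average of $\iota$ over the children of $c$. Consider a path through a closed node $c$. The index of $c$ is idle for $\hat z$ unless the child on the path is heavy, or one of these two nodes has an impostor. So this part is at most $\sum_c\mu(c)(t+\iota+\iota')(c)\,|e_c|$. Both $\sum_c\mu(c)\iota(c)^2$ and $\sum_c\mu(c)\iota'(c)^2$ are at most $Y$. By (12) and (13), this part is at most

$$4\gamma\kappa\big(\sqrt{4\delta^2T+Y'}+2\sqrt Y\big).$$

*The terms $e'_c$.* By (12) and the Cauchy–Schwarz inequality, they contribute at most $\sum_c\mu(c)|e'_c|\le5\gamma\kappa\sqrt Y$.

Adding the three bounds, with $\gamma\kappa=\frac32q^{-3/2}$ and $\delta=q^2$, gives

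$$\|\nabla F^\circ-\nabla\Psi\|\le16\sqrt{Tq}+23q^{-3/2}\sqrt{Y+Y'}.$$

Squaring proves the lemma. ∎

**Lemma 8** *Let the symbols $s(c)$ be independent and uniform. If $\hat x\in X$ is computed from the messages of $N$ samples, then $\mathbb E\,\hat x(\mathrm{root},s(\mathrm{root}))\le1/(2\sqrt T)$.*

*Proof.* Condition on $(I_i,\Pi_i)$ for $i\le N$. Call an edge $\{c,c\lambda\}$ published if some message contains $s(c)+s(c\lambda)$. Let $\mathcal C$ be the component of the root in the graph of published edges.

On the path from the root to a leaf $w$, sample $i$ can publish only the edge at the first letter of $w$ that belongs to $I_i$. The path has $N$ edges. If $w\in\mathcal C$, every sample must publish one of them, so $w$ is free for no sample. Thus no message reveals the symbol of a leaf in $\mathcal C$.

The subspace $\mathcal K=\bigcap_i\ker\Pi_i$ has at least $2^{m-Nb}\ge4T$ elements. Adding a fixed $a\in\mathcal K$ to all the symbols on $\mathcal C$ preserves the law of $s$ and changes no message. Consequently,

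$$\mathbb E\,\hat x(\mathrm{root},s(\mathrm{root}))=\mathbb E\,\frac1{|\mathcal K|}\sum_{a\in\mathcal K}\hat x(\mathrm{root},s(\mathrm{root})+a)\le|\mathcal K|^{-1/2}.$$

The last step uses $\mu(\mathrm{root})=1$ and $\|\hat x\|\le1$. ∎

**Proof of Theorem 2:** Both choices of $b$ satisfy $H2^{-b}\le q$. By Lemma 7, we may apply Lemma 2 with $\epsilon_1^2=513Tq$. The corrected samples satisfy

$$\|\nabla F-\nabla\Psi\|^2\le1024Tq+2HU+32N^2\cdot513Tq\le0.17\eta^2+2HU.$$

Taking expectations gives A1 with parameter $\eta$. For the larger $b$, convexity of the exponential gives

$$\mathbb E\exp\{\|\nabla F-\nabla\Psi\|^2/\eta^2\}\le\exp\{0.17\}\big(1+2^{-b}\exp\{2H/\eta^2\}\big)\le2\exp\{0.17\}<\exp\{1\},$$

which is A2. So the instance is normalized for every $s$.

Now let $s$ be uniform. The point $x(c,a)=T^{-1/2}\mathbf 1\{a=s(c)\}$ lies in $X$. Conditionally on all samples having $\beta=0$, inequality (7) and Lemma 8 bound the error from below by $(1-\frac12-\frac18)/\sqrt T$. This event has probability at least $3/4$, and the optimality gap is always nonnegative. Hence some $s$ gives error at least $1/(8\sqrt T)$, and Lemma 3 applies. ∎

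### 4.4 Analysis for the annealing estimator

For a probability measure $\mu$ on $X$ and $\lambda>0$, define

$$\Phi_\lambda(\mu):=-\lambda\ln\int\exp\{-(\Psi-\Psi^*)/\lambda\}\,d\mu=\min_\nu\Big\{\int(\Psi-\Psi^*)\,d\nu+\lambda\,\mathrm{KL}(\nu\|\mu)\Big\}. \tag{14}$$

The equality is the Gibbs variational formula.

**Lemma 9** *Conditionally on the first $r-1$ batches,*

$$\mathbb E\,\Phi_{\lambda_r}(\mu_r)\le\Phi_{\lambda_{r-1}}(\mu_{r-1})+\frac{V^2}{\lambda_{r-1}\tau_r}+\frac{\lambda_r\tau_r\sigma^2}{2b\Gamma^2}.$$

*Proof.* Write $\mu=\mu_{r-1}$, $\lambda=\lambda_{r-1}$, $\tau=\tau_r$ and $\theta=1/(\lambda\tau)$. Consider the ideal process obtained from (6) by replacing $\bar G_r$ with $g$. Let $\nu'$ be the law of its averaged iterate, and let $\mathcal Z_t=\int\exp\{-\theta\langle y_t,x\rangle\}\,d\mu$.

Apply Jensen's inequality in $\zeta_t$, then the Gaussian moment formula, and then Hoeffding's lemma for $\langle g(x_t),x-x_t\rangle$. Given the past, this yields

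$$\mathbb E\ln(\mathcal Z_t/\mathcal Z_{t-1})\le-\theta\langle g(x_t),x_t\rangle+\theta^2V^2\big(\tfrac12+\tfrac18\big).$$

For any $\nu$ with mean $m_\nu$, the Gibbs formula gives $\ln\mathcal Z_\tau\ge-\theta\langle y_\tau,m_\nu\rangle-\mathrm{KL}(\nu\|\mu)$. Summing over $t$ and taking expectations,

$$\frac1\tau\sum_t\mathbb E\langle g(x_t),x_t-m_\nu\rangle\le\lambda\,\mathrm{KL}(\nu\|\mu)+\theta V^2.$$

Convexity of $\Psi$ and minimization over $\nu$ now give $\int(\Psi-\Psi^*)\,d\nu'\le\Phi_\lambda(\mu)+\theta V^2$.

By the chain rule and data processing for relative entropy,

$$\mathrm{KL}(\nu'\|\mu_r)\le\frac1{2\Gamma^2}\sum_t\mathbb E_{\rm ideal}\|g(x_t)-\bar G_r(x_t)\|^2.$$

The ideal iterates are independent of batch $r$. Hence A1 bounds the expectation of the right side by $\tau\sigma^2/(2b\Gamma^2)$. It remains to use $\nu'$ in formula (14) for $\Phi_{\lambda_r}(\mu_r)$. ∎

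**Proof of Theorem 3:** We have $0\le\Psi-\Psi^*\le V$ on $X$. Let $x^*$ be a minimizer, and let $\nu$ be uniform on $x^*+\frac\epsilon{8V}(X-x^*)$. Then (14) gives

$$\Phi_{\lambda_0}(\mu_0)\le\frac\epsilon8+\lambda_0n\ln\frac{8V}\epsilon=\frac\epsilon4.$$

Since $\lambda_{r-1}\le V^2/\epsilon$, we have $\tau_r\le8KV^2/(\lambda_{r-1}\epsilon)$. By (5), each of the last two terms in Lemma 9 is at most $\epsilon/(4K)$. Therefore $\mathbb E\Phi_{\lambda_K}(\mu_K)\le3\epsilon/4$. Jensen's inequality and Hoeffding's lemma give

$$\Psi(\hat x)-\Psi^*\le\int(\Psi-\Psi^*)\,d\mu_K\le\Phi_{\lambda_K}(\mu_K)+\frac{V^2}{8\lambda_K},$$

and the last term equals $\epsilon/8$. For $K=\lceil\ln\Theta\rceil$ we have $16\Theta^{1/K}\le44$, which gives the stated sample count. ∎

## 5 Concluding remarks

Under the assumptions for which AC-SA was designed, all three terms of its rate are lower bounds in terms of samples. This holds in polynomial dimension for methods with subexponentially many calls, and in exponential dimension for all estimators. A worst-case advantage from reusing samples must therefore come from a smaller dimension, from exponentially many calls, or from further structure in the individual samples.

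The results have three limitations. They concern Euclidean geometry. The exponent $C$ is large, and we have not tried to reduce it. Theorem 1 is proved under A1 only.

Two questions seem the most interesting. The first is whether the lower bounds survive, perhaps up to logarithmic factors, when every sample function obeys the same constants $L$ and $\mathcal M$ as the mean. The second is how the sample size depends on the number of calls in dimensions below the threshold of Theorem 1.
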